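# NONPARAMETRIC ESTIMATION OF EXCHANGEABLE SPATIAL PATTERNS

Claude

*Autonomous unpublished manuscript*

A spatial pattern consists of $k$ unlabeled random points, which may be dependent. Suppose that the conditional density of each point, given the others, has its modal regions in a σ-lattice $\mathscr L$, and that moving one point changes the joint density by at most a fixed factor. In this paper we ask how many independent patterns are needed to estimate the joint density to a small fixed error in $L^1$. For every σ-lattice of polynomial entropy, the logarithm of this number equals, up to powers of $\log k$, the effective dimension $D_k$ of the classical problem of estimating one $\mathscr L$-measurable density from $k$ independent points. This dimension is of order $k^{1/3}$ for nested isopleths, and is $k^{1-1/q+o(1)}$ for monotone isopleths in $q\ge2$ dimensions. For exchangeable, coordinatewise decreasing densities on $[0,1]^k$ with bounded marginals, the logarithms and the condition on moving a point are removed: the minimax risk from $n$ observations is of exact order $\min\{1,k^{1/2}(\log n)^{-3/2}\}$ for $2\le n\le e^{ck}$. In that model the maximum likelihood estimate can require a sample size exponential in $k$.

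*Key words and phrases.* Density estimation, isopleth, σ-lattice, exchangeability, curse of dimensionality, minimax risk, metric entropy.

**1. Introduction.** Let $(\Omega,\mathscr B,\mu)$ be a probability space, such as a geographic region with normalized area, and let $\mathscr L\subset\mathscr B$ be a σ-lattice containing $\emptyset$ and $\Omega$. A function $g$ is $\mathscr L$-measurable if all its modal regions $\{g\ge t\}$ belong to $\mathscr L$. Building on Robertson (1967), Sager (1982) proposed to map a spatial pattern by choosing $\mathscr L$ to describe the admissible isopleths and maximizing the likelihood over $\mathscr L$-measurable densities. He proved consistency when the points are independent. In his last example he also suggested that restricting the isopleths can overcome the slow convergence of density estimates in high dimensions.

These two themes meet when the $k$ points of a map interact. The object to be estimated is then a symmetric density on the high-dimensional space $\Omega^k$, and the data are $n$ independent maps. We keep the restriction on the isopleths, and impose it on the conditional law of each point.

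DEFINITION 1. Let $k\ge2$ and $B\ge2$. The class $\mathscr F_k$ consists of the positive symmetric densities $f$ with respect to $\mu^k$ such that, for every $z\in\Omega^{k-1}$, the function $f(\cdot,z)$ is $\mathscr L$-measurable and
$$f(y,z)\le Bf(y',z)\qquad\text{for all } y,y'\in\Omega .$$

Interactions of every order are allowed, and $f$ need not resemble a mixture of i.i.d. laws. For instance, let $N$ count the points outside a set in $\mathscr L$ of measure $1/2$, and take $f\propto2^{-(N-0.4k)_+}$. Then $N=0.4k+O_P(1)$, whereas a mixture of i.i.d. laws gives any bounded neighborhood of $0.4k$ probability $O(k^{-1/2})$.

DEFINITION 2. Let $\mathscr M$ be the class of $\mathscr L$-measurable functions with values in $[0,1]$. Let $H(\eta)$ be the logarithm of the largest number of members of $\mathscr M$ whose squared $L^2(\mu)$-distances all exceed $\eta$. The *effective dimension* of $\mathscr L$ is
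$$D_k=\inf_{\eta>0}\{H(\eta)+k\eta\}.$$
We say that $\mathscr L$ has *polynomial entropy* if $H(\eta)\le A\eta^{-\alpha}$ on $(0,1]$ for some $A,\alpha>0$.

The number $D_k$ refers only to the classical problem. Indeed $D_k/k$ is the rate that Le Cam's entropy equation gives for estimating a bounded $\mathscr L$-measurable density from $k$ independent points (see Yang and Barron, 1999).

Our main result, Theorem 3.3, says that the same number governs the dependent problem. If $\mathscr L$ has polynomial entropy and $n_k$ is the number of maps needed to estimate every $f\in\mathscr F_k$ to a small fixed $L^1$ error, then
$$cD_k\le\log(kn_k)\le CD_k\log^8k .$$
The lower bound comes from mixtures of i.i.d. laws. On this scale, therefore, arbitrary interaction costs no more than a hidden parameter. If symmetry is dropped, $e^{ck}$ observations are needed as soon as $\mathscr L$ contains a set of measure $1/2$.

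When $\mathscr L$ consists of the initial intervals of $[0,1]$, the model is an exchangeable version of Sager's Examples 4.3 and 4.4. Here Theorem 4.2 gives the minimax risk up to constants for $2\le n\le e^{ck}$, assuming only a bound on the marginal density. As $k\to\infty$, uniformly consistent estimation is possible if and only if $k^{-1/3}\log n\to\infty$. Theorem 4.3 shows that maximum likelihood can miss this gain entirely.

Earlier work on order restrictions, including Polonik (1998), Biau and Devroye (2003) and Gao and Wellner (2007), holds the dimension fixed. Xu and Samworth (2021) obtain a dimension-free rate for log-concave densities whose contours are dilates of a known body. Tahmasebi and Jegelka (2023) and Chaimanowong and Zhu (2024) quantify the benefit of invariance for kernel methods; there a finite group multiplies the effective sample size without changing the exponent of the rate.

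Two kinds of structure theorem are also related. The finite de Finetti theorem of Diaconis and Freedman (1980) describes a small number of the $k$ points. The theory of Gibbs measures with gradients of low complexity (Chatterjee and Dembo, 1916 page numbering aside, published 2016; Eldan, 2018; Austin, 2019) describes all of them, but at the level of free energy or transportation distance. Neither gives an approximation of the whole pattern in total variation.

Our proof passes from small total influence to a small approximating subspace, as Bshouty and Tamon (1996) did for monotone Boolean functions. The influences of the individual points are too large for this, so we use the influences of regions in a hierarchy, in the spirit of the matching arguments of Ajtai, Komlós and Tusnády (1984). The regions are cut out by randomly sampled isopleths of $f$, a use of sampling related to Haussler and Welzl (1987). The lattice property then bounds the number of regions that matter in terms of $D_k$. The resulting estimates are minimum distance estimates over finite nets, and no claim of computational efficiency is made.

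**2. The general framework.** For a class $\mathscr F$ of densities let
$$R_n(\mathscr F)=\inf_{\hat f}\sup_{f\in\mathscr F}E\|\hat f-f\|_1,$$
where $\hat f$ is based on $n$ independent observations from $f$. Let $n_k(\varepsilon)$ be the least $n\ge1$ with $R_n(\mathscr F_k)\le\varepsilon$. The letter $c$ denotes positive absolute constants, and $C$ denotes constants that depend at most on $A$, $\alpha$ and $B$. Since $\mathscr M$ contains the constants $0$ and $1$, we have $\log2\le D_k\le k$.

If $\mathscr F$ can be covered by $N$ balls of radius $\delta$ in $L^1$, the minimum distance estimate of Yatracos (1985) gives
$$R_n(\mathscr F)\le C\{\delta+(n^{-1}\log2N)^{1/2}\};\tag{2.1}$$
see Devroye and Lugosi (2001, Chapter 7). Our covers come from the following lemma, which is proved in the Appendix.

LEMMA 2.1. *Let $E_i$ be countably many conditional expectations on a probability space, and let $\lambda_i,\Lambda>0$. Suppose that the orthogonal projection $\Pi$ onto a subspace of dimension $d\ge1$ satisfies*
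$$\Lambda\|u-\Pi u\|_2^2\le\sum_i\lambda_i\|u-E_iu\|_2^2\qquad\text{for all }u\in L^2.\tag{2.2}$$
*Let $\kappa\ge1$ and $0<\varepsilon\le1$. Then the densities $f\le e^\kappa$ with $\sum_i\lambda_i\|f-E_if\|_1\le\varepsilon\Lambda$ can be covered by $\exp(Cd\kappa^2\varepsilon^{-3})$ balls of radius $14\varepsilon$ in $L^1$.*

In our applications the $E_i$ commute and have a common orthonormal eigenbasis. Then (2.2) holds for the span of the eigenvectors of $\sum_i\lambda_i(I-E_i)$ with eigenvalue at most $\Lambda$.

For a set $v\subset\Omega$ of positive measure, let $E_v$ be the conditional expectation on $L^1(\mu^k)$ that redraws every point lying in $v$ independently from $\mu(\cdot\mid v)$. If $v$ and $w$ are disjoint, then $E_v$ and $E_w$ commute. If $w\subset v$, then $E_vE_w=E_wE_v=E_v$.

A *tree* is obtained from $\Omega$ by finitely many splits of a set $w$ into two parts $w',w''$ of positive measure. The sets that are split are *internal*, and the others are *leaves*. For a symmetric density $f$ put
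$$\bar f=\Big(\prod_{v\text{ a leaf}}E_v\Big)f,\qquad a_w=\|E_{w'}E_{w''}f-E_wf\|_1\le2 .$$

LEMMA 2.2. *Fix a tree of depth at most $h$, and let $\kappa,\varepsilon,\Lambda$ be as above. As $f$ ranges over the symmetric densities with $f\le e^\kappa$ and $h\sum_wa_w\le\varepsilon\Lambda$, the functions $\bar f$ can be covered by $\exp\{C\kappa^2\varepsilon^{-3}(4k+4)^\Lambda\}$ balls of radius $14\varepsilon$.*

PROOF. We work on the finite space of vectors of leaf counts, with the operators $E_v$ for internal $v$ and with unit weights. Undo the splits below $v$ one at a time, children before parents. The operators commute and contract $L^1$, so
$$\|\bar f-E_v\bar f\|_1\le\sum_{w\subset v}a_w ,$$
the sum being over internal $w$, including $v$. Hence $\sum_v\|\bar f-E_v\bar f\|_1\le\varepsilon\Lambda$.

A joint eigenspace is determined by the set $\tau$ of internal $v$ for which $E_v$ vanishes on it, and its eigenvalue for $\sum_v(I-E_v)$ is $|\tau|$. If the eigenspace is nonzero, $\tau$ contains the ancestors of its members. There are at most $4^t$ such sets of size $t$, by the Catalan count of binary trees.

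The maximal sets of the tree outside $\tau$ partition $\Omega$ into $|\tau|+1$ parts. A function in the eigenspace is fixed by the corresponding operators, and so depends only on the counts in these parts. The eigenspace therefore has dimension at most $(k+1)^{|\tau|}$. Thus Lemma 2.1 applies with $d\le2(4k+4)^\Lambda$. □

**3. The sample size for a general σ-lattice.** Two more lemmas are needed; their proofs are in the Appendix. The first is the only place where the upper bound uses closure of $\mathscr L$ under union and intersection. Write $\varphi(x)=\min(x,x^{1/2})$.

LEMMA 3.1. *Let $\mathscr P$ be the partition generated by $s$ sets of $\mathscr L$. For all $k\ge2$ and all integers $1\le t\le s$,*
$$\sum_{v\in\mathscr P}\min\{1,k\mu(v)/t^2\}\le20(s/t)D_k .\tag{3.1}$$
*Consequently*
$$\sum_{v\in\mathscr P}\min\{1,\varphi(k\mu(v))/s\}\le CD_k\log2s.\tag{3.2}$$

For $f\in\mathscr F_k$ let $f_-(z)=\int f(y,z)\,d\mu(y)$. The conditional density $f(y,z)/f_-(z)$ lies in $[1/B,B]$. Define
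$$\rho(y,y')=B^{-1}\int|f(y,z)-f(y',z)|\,d\mu^{k-1}(z)\le1,$$
$$e(w,\delta)=\frac{k}{\mu(w)}\,\mu^2\{(y,y')\in w\times w:\rho(y,y')>\delta\}.$$
The second lemma exploits symmetry. To redistribute $b$ unlabeled points between two regions, only about $b^{1/2}$ of them have to move.

LEMMA 3.2. *For $f\in\mathscr F_k$, any split of a set $w$, any $\delta>0$ and any $\ell\ge1$,*
$$a_w\le C\{\ell^{1/2}\delta\,\varphi(k\mu(w))+k\mu(w)e^{-\ell}+e(w,\delta)\}.$$

THEOREM 3.3. (a) *There are absolute constants $c,\varepsilon_0>0$ such that, for every σ-lattice,*
$$\log\{k\,n_k(\varepsilon_0)\}\ge cD_k .$$
(b) *If $\mathscr L$ has polynomial entropy, then for $0<\varepsilon\le1$,*
$$\log n_k(\varepsilon)\le C\varepsilon^{-1}D_k\log^8(ek/\varepsilon).$$

PROOF OF (a). Put $\eta=D_k/(2k)$, so that $H(\eta)\ge D_k/2$. Sort the members of an $\eta$-separated family in $\mathscr M$ according to their means, using intervals of length $\eta^{1/2}/2$. Some interval receives at least $ck^{-1/2}e^{D_k/2}$ functions $g_j$. For these, let
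$$p_j=1+\tfrac14\Big(g_j-\int g_j\,d\mu\Big).$$
The $p_j$ are $\mathscr L$-measurable densities with values in $[3/4,5/4]$, and $\int(p_i-p_j)^2d\mu\ge3\eta/64$ for $i\ne j$. Hence $\int(p_i^{1/2}-p_j^{1/2})^2d\mu\ge3\eta/320$, and the products $P_j=p_j^{\otimes k}$ have pairwise Hellinger affinities at most $e^{-D_k/500}$. All mixtures of the $P_j$ lie in $\mathscr F_k$.

Keep $M=\lfloor c_1k^{-1/2}e^{D_k/500}\rfloor$ of them, where $c_1\le1/4$ is a small absolute constant. The set on which $P_j$ is strictly the largest of the $M$ densities has $P_j$-probability at least $1-Me^{-D_k/500}\ge3/4$. These sets are disjoint, so
$$\Big\|\sum_j\theta_jP_j\Big\|_1\ge\tfrac12\sum_j|\theta_j|\qquad\text{for all real }\theta_j .$$
An estimate of the mixture therefore yields an estimate of its weights with at most four times the error. An observation from the mixture can be simulated from an observation of its label. By Assouad's lemma, a distribution on $M\ge2$ labels cannot be estimated from $n\le M$ observations with $L^1$ risk below an absolute constant. Thus $n_k(\varepsilon_0)\ge(M+1)/2$ for a suitable $\varepsilon_0$, and this also holds if $M\le1$. Since $kn_k\ge2$, part (a) follows.

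PROOF OF (b). Put $K=k/\varepsilon$ and $\ell=\log eK$, and choose $J$ with $K^2\le2^J<2K^2$. Let
$$m=\lceil K^{3(1+\alpha)}\rceil,\qquad\theta=\log(mK^3)\le C\ell,\qquad\delta_j=2^{-j}\theta .$$
Let $\mathscr N\subset\mathscr L$ be a maximal family whose symmetric differences have measure greater than $K^{-4}$. Then $\log|\mathscr N|\le H(K^{-4})$. Now fix $f\in\mathscr F_k$.

STEP 1: *Random isopleths.* Let $Z$ have density $f_-$, and let $T$ be independent of $Z$ and uniform on $(0,1)$. The random set
$$U=\{y:f(y,Z)\ge TBf_-(Z)\}$$
belongs to $\mathscr L$, and it separates $y$ from $y'$ with probability $\rho(y,y')$. Take independent copies $U_1,\dots,U_{2^J}$.

Let $W$ be the set of pairs $(y,y')$ such that, for some $0\le j\le J$, we have $\rho(y,y')>\delta_j$ although none of $U_1,\dots,U_{2^j}$ separates the pair. Then
$$E\mu^2(W)\le(J+1)e^{-\theta}\le C/(mK^2).$$
Fix a realization for which $\mu^2(W)$ obeys this bound.

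Choose $U_i^*\in\mathscr N$ with $\mu(U_i\triangle U_i^*)\le K^{-4}$. The union $W'$ of these symmetric differences has measure at most $2K^{-2}$. Let $\mathscr P_j$ be the partition generated by $U_1^*,\dots,U_{2^j}^*$, and let $\mathscr P_{-1}=\{\Omega\}$. Note that $\delta_{-1}\ge1$.

If $y,y'$ share a cell of $\mathscr P_j$ and $\rho(y,y')>\delta_j$, then either $(y,y')\in W$ or one of the two points is in $W'$. Hence, for any disjoint sets $w$ of measure at least $1/m$, each contained in a cell of $\mathscr P_j$,
$$\sum_we(w,\delta_j)\le km\,\mu^2(W)+2k\mu(W')\le C\varepsilon.\tag{3.3}$$

STEP 2: *The tree.* Let $\Gamma$ be the union of the cells of $\mathscr P_J$ of measure less than $1/m$. Polynomial entropy gives $D_m\le Cm^{\alpha/(1+\alpha)}$. Apply (3.1) with $m$ in place of $k$ and $t=1$ to obtain
$$k\mu(\Gamma)\le20k\,2^JD_m/m\le C\varepsilon .$$

First split off $\Gamma$ as a leaf, omitting this split if either part is null. Then, for $j=-1,\dots,J-1$ in turn, divide each nonempty set $v\setminus\Gamma$ with $v\in\mathscr P_j$ into its nonempty intersections with the cells of $\mathscr P_{j+1}$. There are at most $m$ of these. Repeatedly halving their list accomplishes the division in at most $\lceil\log_2m\rceil$ rounds of binary splits.

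The whole tree is built in at most $h=C\ell^2$ rounds. It is determined by $U_1^*,\dots,U_{2^J}^*$, so it belongs to a list of at most $|\mathscr N|^{2^J}\le\exp(CK^{2+4\alpha})$ trees that does not depend on $f$.

STEP 3: *The leaves.* Redrawing the $k$ points one at a time and using (3.3), we find
$$\|f-\bar f\|_1\le kB\sum_{v\text{ a leaf}}\frac1{\mu(v)}\iint_{v\times v}\rho\,d\mu^2\le B\{k\mu(\Gamma)+k\delta_J+C\varepsilon\}\le C\varepsilon .$$

STEP 4: *The splits.* Consider one round between $\mathscr P_j$ and $\mathscr P_{j+1}$. The sets $w$ split in this round satisfy (3.3). Lemma 3.2 and the bound $a_w\le2$ give
$$\sum_wa_w\le C\ell^{3/2}\sum_w\min\{1,\varphi(k\mu(w))/2^{j+1}\}+C\varepsilon .$$
The function $x\mapsto\min\{1,\varphi(x)/2^{j+1}\}$ is nondecreasing and subadditive. The sets $w$ are unions of disjoint collections of cells of $\mathscr P_{j+1}$, with $\Gamma$ removed. Hence (3.2) bounds the right side by $C\ell^{5/2}D_k$. The initial split contributes at most 2. Summing over all rounds,
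$$h\sum_wa_w\le C\ell^{13/2}D_k .$$

Definition 1 implies $f\le B^k$. We may therefore apply Lemma 2.2 to each tree on the list, with $\kappa=k\log B$ and $\Lambda=C\varepsilon^{-1}\ell^{13/2}D_k$. Together with Step 3, this covers $\mathscr F_k$ by $N$ balls of radius $C\varepsilon$, where
$$\log N\le\exp(C\varepsilon^{-1}D_k\ell^8).$$
Use (2.1) with $n=\lceil\varepsilon^{-2}\log2N\rceil$, and replace $\varepsilon$ by $\varepsilon/C$. □

The proof of (a) also shows that symmetry is essential. Suppose that the conditions of Definition 1 are imposed on each coordinate but symmetry is not, and that $U\in\mathscr L$ has measure $1/2$. Form products of the two densities $1$ and $1+\frac14(1_U-\frac12)$, indexed by $e^{ck}$ binary words at mutual distance at least $k/4$. Their affinities are at most $e^{-ck}$, so estimating their mixtures requires exponentially many observations.

**4. Linear orders and the maximum likelihood estimate.** Let $\Omega=[0,1]$ with Lebesgue measure, and let $\mathscr L$ consist of the initial intervals. Then $\mathscr F_k$ is contained in the class $\mathscr G_k$ of all symmetric densities on $[0,1]^k$ that are nonincreasing in each coordinate and whose univariate marginal density is at most $B$. Members of $\mathscr G_k$ may vanish and may be unbounded.

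The $k$ points divide $[0,1]$ into spacings numbered $1,\dots,k+1$. For an interval $v$ of indices, let $S_v$ be the sum of its spacings. Bisect $\{1,\dots,k+1\}$ into left and right parts whose sizes differ by at most one, and continue until only singletons remain. For each of the $k$ intervals $v=v'\cup v''$ that are split, put $\xi_v=\log(S_{v'}/S_{v''})$.

Under the uniform law the ratios $S_{v'}/S_v$ are independent beta variables. Let $Y_v$ be the increasing function of $\xi_v$ that is standard normal under this law. Such dyadic quantile transformations go back to Komlós, Major and Tusnády (1975). Increasing one $Y_v$ while holding the others fixed moves no order statistic to the left. Hence every $f\in\mathscr G_k$ is a nonincreasing function of each $Y_v$.

Write $E_f$ and $E_0$ for expectations under $f$ and under the uniform law, and set
$$\iota_v=-E_fY_v,\qquad m(v)=E_f\log S_v-E_0\log S_v .$$
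The next lemma is proved in the Appendix.

LEMMA 4.1. *Let $f\in\mathscr G_k$ be bounded. Then*

(a) *$m(v)\le m(w)$ whenever $v$ lies entirely to the left of $w$;*

(b) *$-1-\log B\le m(v)\le1+\log(k/|v|)$ whenever $|v|\le k$;*

(c) *$\iota_v\le\frac12|v|^{1/2}\{m(v'')-m(v')\}$.*

THEOREM 4.2. *For $B\ge2$ and $2\le n\le e^{ck}$,*
$$c\min\Big\{1,\frac{k^{1/2}}{(\log n)^{3/2}}\Big\}\le R_n(\mathscr F_k)\le R_n(\mathscr G_k)\le C\min\Big\{1,\frac{k^{1/2}}{(\log n)^{3/2}}\Big\},$$
*where $C$ depends only on $B$. In particular, as $k\to\infty$ with $B$ fixed, either risk tends to zero if and only if $k^{-1/3}\log n\to\infty$.*

PROOF OF THE UPPER BOUND. Let $k^{1/3}\le r\le k$ and $\varepsilon=k^{1/2}r^{-3/2}$. We shall cover $\mathscr G_k$ by $\exp(e^{Cr})$ balls of radius $C\varepsilon$. The bound then follows from (2.1) with $r=(\log n)/(2C)$; if this $r$ is less than $k^{1/3}$, the trivial bound 2 suffices.

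Monotonicity gives $f(x)\le1/\prod x_i$. Also $\min x_i\le t$ has probability at most $Bkt$. Truncate $f$ at $(2Bk/\varepsilon)^k$ and renormalize. This changes $f$ by at most $\varepsilon$ in $L^1$ and at most doubles $B$. So we may assume that $f\le e^\kappa$ with $\kappa=Ck\log2k$.

For $l\ge1$, partition $\mathbb R$ at the multiples of $4^{-l}$ in $[-4^l,4^l]$. For $l=0$ take the trivial partition. Let $E_{v,l}$ average over $Y_v$ within its cell of the $l$th partition, holding the other coordinates fixed. Then
$$\|f-E_{v,l}f\|_1\le C4^{-l}\iota_v .\tag{4.1}$$
Indeed, by conditioning and integrating over level sets, it is enough to check this for the function $1\{Y_v\le t\}$. For that function $\iota_v$ becomes the normal density $\phi(t)$. The left side is at most twice the normal measure of the part of the cell of $t$ that lies beyond $t$, away from the origin. This measure is at most $C4^{-l}\phi(t)$, by the length of the cell or by Mills' ratio.

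Give $E_{v,l}$ the weight $\lambda_v2^l$, with $\lambda_v$ to be chosen. The operator $\sum_{v,l}\lambda_v2^l(I-E_{v,l})$ is diagonal on tensor products of martingale differences. Its eigenvalues are $\sum_v\lambda_v(2^{l_v}-1)$, with $l_v\ge0$. The number $d$ of eigenvalues at most $\Lambda$, counted with multiplicity, therefore satisfies
$$d\le e^\Lambda\prod_v\Big\{1+\sum_{l\ge1}4\cdot16^le^{-\lambda_v(2^l-1)}\Big\}\le\exp\Big\{\Lambda+C\sum_v\tau(\lambda_v)\Big\},\tag{4.2}$$
where $\tau(\lambda)=\log(e/\lambda)$ for $\lambda\le1$ and $\tau(\lambda)=e^{-\lambda}$ for $\lambda>1$.

At most $C\log2k$ of the split intervals contain $k+1$. By Lemma 4.1 each has $\iota_v\le Ck^{1/2}\log2k$. Give them $\lambda_v=1/k$. They contribute at most $C\le C\varepsilon r$ to $\sum\lambda_v\iota_v$, and at most $C\log^22k\le Cr$ to $\sum\tau(\lambda_v)$.

Every other split interval lies in some $I_j$, where $I_j$ is the interval of depth $j\ge1$ whose right sibling contains $k+1$. That sibling has at least $k2^{-j-1}$ elements. Lemma 4.1(a) and (b) thus show that $-C\le m(v)\le Cj$ for all intervals $v\subset I_j$.

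Consider the split intervals $i$ generations below $I_j$, where $i\ge0$. They are disjoint, there are at most $2^i$ of them, and each has at most $4k2^{-i-j}$ elements. The bounds of Lemma 4.1(c) telescope. Putting $r_j=r(j^22^{-j})^{1/3}$ and $t=2^i/r_j$, we obtain for this generation
$$\sum_v\iota_v\le Cj(k2^{-i-j})^{1/2}=C\varepsilon r_jt^{-1/2}.$$

Give these intervals the weight $\lambda(t)=t$ if $t\le1$, and $\lambda(t)=1+2\log t$ if $t>1$. As $t$ runs through a geometric progression of ratio 2, the sums of $\lambda(t)t^{-1/2}$ and of $t\,\tau(\lambda(t))$ are bounded by absolute constants. Since $\sum_jr_j\le Cr$, we conclude that
$$\sum_v\lambda_v\iota_v\le C\varepsilon r,\qquad\sum_v\tau(\lambda_v)\le Cr .$$
By (4.1) and (4.2), Lemma 2.1 applies with $\Lambda=Cr$ and $d\le e^{Cr}$. The factor $\kappa^2\varepsilon^{-3}$ is polynomial in $k$, and hence at most $e^{Cr}$. This gives the required cover.

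PROOF OF THE LOWER BOUND. Let $r=\lceil512\log4n\rceil$, which is at most $k$ if $c$ is small, and put $\varepsilon=\min\{1,k^{1/2}r^{-3/2}\}/64$. Let $g$ be the decreasing step density with $2r$ steps of equal probability, each height being $e^{-1/(8r)}$ times the preceding one. Let $N_i$ count the points in step $i$, and put
$$Z_i=(r/k)^{1/2}(N_{2i-1}-N_{2i}),\qquad i=1,\dots,r.$$
Under $P=g^{\otimes k}$ the vector $Z$ is symmetric, $EZ_i^2=1$ and $EZ_i^4\le4$. Hence $E|Z_i|\ge1/2$, and the Paley–Zygmund inequality gives $P(\sum|Z_i|\ge r/4)\ge1/16$.

We use the exponential shifts of Miller, Peng and Xu (2013). For $\sigma\in\{-1,1\}^r$ with $\sigma_1=1$, take independent exponential variables $\zeta_\sigma$ of rate 16. Define $T_\sigma=|\sigma\cdot Z|+\zeta_\sigma$ and
$$b_\sigma(Z)=\operatorname{sign}(\sigma\cdot Z)\min\Big\{1,\ \big(T_\sigma-\max_{\sigma'\ne\sigma}T_{\sigma'}\big)_+,\ \big(|\sigma\cdot Z|-r/16\big)_+\Big\}.$$
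These functions are odd and 2-Lipschitz for the $\ell_1$-norm, and the sets $\{b_\sigma\ne0\}$ are disjoint.

Fix $Z$. By lack of memory, the largest $T_\sigma$ exceeds all the others by $1/32$ with probability at least $e^{-1/2}$. Also $\max\zeta_\sigma>r/8$ has probability at most $2^{r-1}e^{-2r}\le e^{-2}$. So if $\sum|Z_i|\ge r/4$, then with probability at least $0.4$ some $|b_\sigma(Z)|$ is at least $1/32$. We may therefore fix the shifts so that $\sum_\sigma E_P|b_\sigma|\ge c$.

For signs $\omega_\sigma$, consider the symmetric density
$$f_\omega=g^{\otimes k}\Big\{1+\varepsilon\sum_\sigma\omega_\sigma b_\sigma(Z)\Big\}.$$
Moving a point to another step changes the logarithm of the factor in braces by at most $8\varepsilon(r/k)^{1/2}\le1/(8r)$. Thus $f_\omega$ is nonincreasing in each coordinate, and one move changes it by a factor at most $e^{1/4}<2$. Hence $f_\omega\in\mathscr F_k$.

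Reversing $\omega_\sigma$ changes the density only on $\{b_\sigma\ne0\}$, and by $2\varepsilon E_P|b_\sigma|$ in $L^1$. By oddness and Hoeffding's inequality, this set has probability at most $2e^{-r/512}\le1/(2n)$ under every $f_\omega$. The two sampling distributions are therefore within $1/2$ in total variation. Assouad's lemma gives
$$R_n(\mathscr F_k)\ge\tfrac12\varepsilon\sum_\sigma E_P|b_\sigma|\ge c\varepsilon .$$
The last assertion of the theorem follows because $R_n$ is nonincreasing in $n$. □

The symmetric lower sets of $[0,1]^k$ themselves form a σ-lattice, so Sager's maximum likelihood estimate $\hat f_n$ is available. It maximizes the likelihood over all symmetric, coordinatewise nonincreasing densities.

THEOREM 4.3. *Let $k\ge12$ and $B\ge5$. There is an $f\in\mathscr G_k$ such that, for every $n$, almost surely*
$$\|\hat f_n-f\|_1\ge n^{-1/(k-1)}/80 .$$

PROOF. Let $V_k(s)$ be the volume of $\{x\in[0,1]^k:\sum x_i\le s\}$, and let $f$ be uniform on this set with $s=k/4$. Dilation gives $V_{k-1}(s-x)\ge(1-x/s)^{k-1}V_{k-1}(s)$ for $0\le x\le1$. Integrating in $x$ shows that the marginal density of $f$ is at most $4/(1-e^{-4})<5$.

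The function $\log V_k$ is concave, $V_k(k/2)=1/2$, and $4^{-k}\le V_k(s)\le e^{-k/8}$. So the slope of $\log V_k$ is at least $1/4$ to the left of $s$. For $0<t\le1$, the shell $\{s-t<\sum x_i\le s\}$ therefore has probability at least $t/5$.

The estimate vanishes almost everywhere outside the smallest symmetric lower set containing the data, since otherwise restriction and renormalization would increase the likelihood. This set is a union of at most $n\,k!$ boxes. Each box meets the shell in volume at most $t^k/k!$. Hence $\hat f_n$ vanishes on a set of probability at least $t/5-n(4t)^k$. For $t=n^{-1/(k-1)}/8$ this is at least $t/10$. □

**5. Examples.** In the first three examples $B$ is fixed and $\varepsilon$ is a sufficiently small fixed number.

EXAMPLE 5.1. *Elliptical isopleths.* Let $\Omega$ be an ellipsoid in any dimension, with normalized volume, and let $\mathscr L$ consist of its concentric open and closed dilates. A density in $\mathscr F_k$ depends on each point only through the volume of the smallest closed dilate containing it. This volume is uniform on $[0,1]$ under $\mu$. Theorem 4.2 applies, and $\log n_k(\varepsilon)$ is of exact order $k^{1/3}$, whatever the dimension of $\Omega$.

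EXAMPLE 5.2. *Monotone isopleths in the plane.* Let $\mathscr L$ consist of the measurable lower sets of the unit square. Gao and Wellner (2007) show that, for small $\eta$, $H(\eta)$ lies between constant multiples of $\eta^{-1}$ and $\eta^{-1}\log^2(1/\eta)$. Hence $\log n_k(\varepsilon)=k^{1/2+o(1)}$, although the density being estimated has $2k$ arguments.

EXAMPLE 5.3. *Monotone isopleths in $q\ge3$ dimensions.* For the lower sets of $[0,1]^q$, with $q$ fixed, the same authors show that $H(\eta)$ is of order $\eta^{-(q-1)}$. Thus $D_k$ is of order $k^{1-1/q}$, and $\log n_k(\varepsilon)=k^{1-1/q+o(1)}$.

EXAMPLE 5.4. *Unknown location and orientation.* Let $\{\mathscr L^{\mathbf e}\}$ be a family of σ-lattices having polynomial entropy with common constants. Suppose that, for $0<\eta\le1$, their union can be covered by $\exp(A\eta^{-\alpha})$ balls of radius $\eta$ for the distance $\mu(U\triangle U')$. Then Theorem 3.3(b) holds for the union of the corresponding classes, with $\sup_{\mathbf e}D_k(\mathscr L^{\mathbf e})$ in place of $D_k$.

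Only the choice of the $U_i^*$ changes. Take a cover of radius $K^{-4}/2$. In each product of $2^J$ of its balls, select one sequence of sets belonging to a common lattice, if there is one. Use the selected sequence for $(U_i^*)$.

## APPENDIX

PROOF OF LEMMA 2.1. Let $u_t=1\{f>t\}$. Since $E_i$ is an orthogonal projection,
$$\int_0^\infty\|u_t-E_iu_t\|_2^2\,dt\le\int_0^\infty\|u_t-1\{E_if>t\}\|_2^2\,dt=\|f-E_if\|_1 .$$
By (2.2), $\int_0^\infty\|u_t-\Pi u_t\|_2^2\,dt\le\varepsilon$.

Put $t_j=\varepsilon(1+\varepsilon)^j$, and let $J$ be the first index with $t_J\ge e^\kappa$. Then $J\le C\kappa\varepsilon^{-2}$ and $t_J\le2e^\kappa$. Choose $s_j\in(t_j,t_{j+1})$ at which $\|u_t-\Pi u_t\|_2^2$ is at most its average over that interval. The function $\sum_{j<J}(t_{j+1}-t_j)u_{s_j}$ differs from $f$ by at most $\varepsilon+\varepsilon f$ pointwise.

The unit ball of the range of $\Pi$ has a net of mesh $(\varepsilon e^{-\kappa})^{1/2}$ with at most $\exp(Cd\kappa/\varepsilon)$ members. Let $h_j$ be a member nearest to $\Pi u_{s_j}$. Then
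$$\|u_{s_j}-1\{h_j>\tfrac12\}\|_1\le4\|u_{s_j}-h_j\|_2^2\le4\|u_{s_j}-\Pi u_{s_j}\|_2^2+4\varepsilon e^{-\kappa}.$$
So $f$ is within $2\varepsilon+4\varepsilon+8\varepsilon$ of $\sum_{j<J}(t_{j+1}-t_j)1\{h_j>\frac12\}$. There are at most $\exp(Cd\kappa^2\varepsilon^{-3})$ functions of this form. □

PROOF OF LEMMA 3.1. Let $U_1,\dots,U_s$ be the sets and let $\nu=\sum_i1_{U_i}$. Let $\omega$ be any function into $[0,1]$ that is constant on the cells. Then $\nu+\omega$ is a nondecreasing function of the vector $(1_{U_1},\dots,1_{U_s})$. Its modal regions are therefore unions of intersections of the $U_i$, and they belong to $\mathscr L$.

Divide the values $0,\dots,s$ of $\nu$ into at most $2s/t$ groups, each contained in a set $\{j,\dots,j+t-1\}$. For one such group, truncate $(\nu+\omega-j)/t$ to $[0,1]$. This gives a member of $\mathscr M$ whose values on the cells of the group can be varied independently over intervals of length $1/t$. Thus $\mathscr M$ contains a rectangular box in $L^2(\mu)$ with sides $(x_v/k)^{1/2}$, where $v$ runs over those cells and $x_v=\min\{1,k\mu(v)/t^2\}$.

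Let $G$ be a uniformly chosen vertex of the box, and let $u\in L^2(\mu)$. In each coordinate, one of the two values of $G$ is at least half a side away from the coordinate of $u$. Hence
$$E\exp(-k\|G-u\|_2^2)\le\prod_v\tfrac12(1+e^{-x_v/4})\le\exp\Big(-\sum_vx_v/10\Big).$$
Since $\mathscr M$ is covered by $e^{H(\eta)}$ balls of squared radius $\eta$, Markov's inequality gives $\sum_vx_v\le10\{H(\eta)+k\eta\}$. Minimizing over $\eta$ and adding over the groups proves (3.1).

For (3.2), the cells with $k\mu(v)\le1$ contribute at most $20D_k$, by (3.1) with $t=1$. Those with $k\mu(v)>s^2$ also contribute at most $20D_k$, by (3.1) with $t=s$. For each $t=2^i<s$, there are at most $20(s/t)D_k$ cells with $t^2<k\mu(v)\le4t^2$, and each contributes at most $2t/s$. □

PROOF OF LEMMA 3.2. Put $p=\mu(w')/\mu(w)$. Under $\mu^k$, condition on which points lie in $w$, say $b\ge1$ of them, and on the positions of the others. By symmetry $E_{w'}E_{w''}f$ is then a function $F(X)$ of the number $X$ of points in $w'$. Here $X$ is binomial $(b,p)$, and $E_wf=EF(X)$. Comparison with an independent copy of $X$ gives
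$$E|F(X)-EF(X)|\le2\sum_{j=0}^{b-1}P(X\le j)P(X>j)\,|F(j+1)-F(j)|.$$

Let $\pi_j$ be the binomial $(b-1,p)$ probability of $j$. We claim that
$$P(X\le j)P(X>j)\le\min\{bp(1-p),(3b)^{1/2}\}\,\pi_j .$$
The first bound is the Efron–Stein inequality for $1\{X>j\}$. For the second, $P(X>j)=Q(p)$, where $Q$ is the beta $(j+1,b-j)$ distribution function, and $Q'(p)=b\pi_j$. Since $Q'$ is log-concave, $Q'\circ Q^{-1}$ is concave, and so $Q'\ge(\max Q')\min(Q,1-Q)$. The variance of $Q$ is at most $1/(4b)$, which forces $\max Q'\ge(b/3)^{1/2}$. This proves the claim.

Next, $|F(j+1)-F(j)|$ is at most the average of $|f(y,z)-f(y',z)|$, where $y\in w'$, $y'\in w''$, and $z$ consists of the fixed outside points, $j$ points in $w'$ and $b-1-j$ points in $w''$. The binomial $(k,\mu(w))$ probability of $b$ is $k\mu(w)/b$ times the binomial $(k-1,\mu(w))$ probability of $b-1$. Write $b(z)$ for one plus the number of points of $z$ in $w$. Removing the conditioning gives
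$$a_w\le\frac{2k\mu(w)}{\mu(w')\mu(w'')}\iint_{w'\times w''}\int\min\Big\{p(1-p),\Big(\frac3{b(z)}\Big)^{1/2}\Big\}|f(y,z)-f(y',z)|\,d\mu^{k-1}\,d\mu^2 .$$

Using the term $p(1-p)$, we see that the pairs with $\rho>\delta$ contribute at most $2Be(w,\delta)$. If $k\mu(w)\le8B\ell$, the other pairs contribute at most $2Bk\mu(w)\delta\le C\ell^{1/2}\delta\varphi(k\mu(w))$.

Suppose that $k\mu(w)>8B\ell$. Under $f_-$ each point falls in $w$ with conditional probability at least $\mu(w)/B$, given its predecessors. So $b(z)$ stochastically dominates a binomial $(k,\mu(w)/B)$ variable. By Chernoff's bound, the event $b(z)<k\mu(w)/(2B)$ has probability at most $e^{-\ell}$. Since $|f(y,z)-f(y',z)|\le Bf_-(z)$, this event contributes at most $2Bk\mu(w)e^{-\ell}$. On its complement, the second term in the minimum shows that the pairs with $\rho\le\delta$ contribute at most $C\delta\{k\mu(w)\}^{1/2}$. □

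PROOF OF LEMMA 4.1. Let $v,w$ be adjacent intervals, with $v$ on the left. Under the uniform law, $S_v/S_{v\cup w}$ is independent of the spacings outside $v\cup w$ and of the relative spacings within $v$ and within $w$. Increasing this ratio while holding those quantities fixed cannot increase $f$. So the ratio is stochastically smaller under $f$ than under the uniform law. It follows that
$$m(v)\le m(w),\qquad m(v)\le m(v\cup w).$$
All these quantities are finite because $f$ is bounded. The first inequality gives (a), after filling any gap between the two intervals.

The two inequalities together give $m(v)\ge m(\{1\})$ for every $v$. Under $f$ we have $P(S_{\{1\}}\le t)\le Bkt$, so $E_f\log S_{\{1\}}\ge-1-\log Bk$. Also $S_v\le1$ and $-E_0\log S_v=\sum_{j=|v|}^k1/j$. These facts give (b).

Under the uniform law $\xi_v$ has density
$$p(\xi)\propto e^{|v'|\xi}(1+e^\xi)^{-|v|},$$
so $(\log p)''\ge-\gamma^2$ with $\gamma=|v|^{1/2}/2$. The map $\xi_v\mapsto Y_v$ is therefore $\gamma$-Lipschitz. This is a one-dimensional case of the contraction theorem of Caffarelli (2000), and it can be checked directly as follows.

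Let $y$ be the image of $\xi$, let $\Phi$ be the normal distribution function, and put $u=-(\log p)'(\xi)/\gamma$. Integrating the bound $p(\xi+t)\ge p(\xi)\exp(-\gamma ut-\gamma^2t^2/2)$ over each half-line gives
$$\Phi(y)\ge\frac{p(\xi)}\gamma\frac{\Phi(u)}{\phi(u)},\qquad\Phi(-y)\ge\frac{p(\xi)}\gamma\frac{\Phi(-u)}{\phi(u)}.$$
Since $\Phi/\phi$ is increasing, one of these inequalities yields $dy/d\xi=p(\xi)/\phi(y)\le\gamma$.

Thus $\gamma\xi_v-Y_v$ is a nondecreasing function of $\xi_v$. Its mean under $f$ is at most its mean under the uniform law, which is (c). □

*A pathology.* Some condition on the fine structure of $\mathscr L$ is needed in Theorem 3.3(b). Fix $k$, and let $\mathscr L$ consist of $[0,1]$ and all Borel subsets of $[0,1/k]$. Every member of $\mathscr M$ is constant on $(1/k,1]$, so $D_k=O(\log k)$.

A density equal to $t$ on $(1/k,1]$ may nevertheless vary arbitrarily between $t$ and $2t$ on $[0,1/k]$. Under its $k$-fold product, exactly one point falls in $[0,1/k]$ with probability bounded away from zero. Assouad's lemma, applied to finer and finer partitions of that interval, gives $R_n(\mathscr F_k)\ge c$ for every $n$.
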